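\documentclass{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vspan}{span}

\begin{document}

\title{Perfect Quantum Transmission by Two Channels Whose Tensor Powers
Have Only Full-Rank Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cubitt and Smith found two quantum channels that have no zero-error
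classical capacity, yet jointly transmit a qubit perfectly. Having no
zero-error capacity only means that any two outputs overlap. We show that
the effect persists when all outputs have the \emph{same} support. There
exist finite-dimensional channels $\cE_1$ and $\cE_2$ such that every
tensor power of either one maps every input to a full-rank state, but one
use of $\cE_1\ox\cE_2$ transmits a qubit exactly. Neither channel alone
ever lets the receiver rule out a single message, even with classical
feedback and postselection. Neither can create an exact ebit with non-zero
probability, even with two-way classical communication. For any $r$ fixed
in advance, the channels can be chosen so that no message can be ruled out
even with a shared entangled state of local dimension $r$. Conversely, no
finite-dimensional pair works for all $r$, and two channels of this kind
attain at most half the noiseless rate with zero error. The construction
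is randomised and its dimensions are very large. Its main step produces
transitive spaces of matrices, in any number, whose product is traceless.
\end{abstract}

\section{Introduction}
In zero-error information theory, which goes back to
Shannon~\cite{Shannon}, all that matters about a channel is which events
are possible~\cite{KO}. A classical channel has no zero-error capacity
when every two inputs have a possible output in common. Such a channel can
still give its receiver certain knowledge. He may be able to produce a
short list guaranteed to contain the message~\cite{Elias}, or to decode
\emph{unambiguously}, sometimes giving up but never making a mistake. The
channels that give no certain knowledge at all are those for which every
input has the same set of possible outputs.

Quantum channels that are useless separately can be useful together. Smith
and Yard discovered this \emph{superactivation} for the quantum
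capacity~\cite{SY}, and it has recently been found for the private
capacity~\cite{ZW}. For the zero-error classical capacity $C_0$ it was
proved by Cubitt, Chen and Harrow~\cite{CCH}, and in the one-shot setting
also by Duan~\cite{Duan}. Cubitt and Smith~\cite{CS} (see also
Ref.~\cite{CCHS}) then obtained an extreme form, involving the zero-error
quantum capacity $Q_0$:
\begin{equation}\label{eq:CS}
  C_0(\cE_1)=C_0(\cE_2)=0,\qquad Q_0(\cE_1\ox\cE_2)\geq 1.
\end{equation}
Later work gave small explicit examples for the one-shot version of this
effect~\cite{SS}, and for one-shot superactivation of $Q_0$
alone~\cite{Shch}.

The conclusion in (\ref{eq:CS}) is a noiseless quantum channel, but the
hypothesis leaves a lot of room. The channels of Ref.~\cite{CS} come from
a construction~\cite[Prop.~9]{CCH} that tells the receiver which Kraus
operator has acted, so a pure input reaches him as a pure state. Moreover,
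Duan~\cite{Duan} showed that a channel with $C_0=0$ can transmit perfectly
when helped by classical feedback, or by one ebit. How useless can the two
channels really be?

In this paper we show that, as far as possible and impossible events are
concerned, each can behave like the completely depolarising channel. Call
a channel \emph{opaque} if all its tensor powers map every input to a
full-rank state. We prove that two opaque channels can jointly transmit a
qubit exactly, in a single use (Theorem~\ref{thm:main}). One pair of
channels therefore superactivates the zero-error capacities with list
decoding and with classical feedback, the unambiguous capacity, and the
zero-error quantum capacity with two-way classical communication, as well
as $C_0$ and $Q_0$. We can also keep the channels opaque in the presence
of a reference system of any dimension fixed in advance. All these
statements concern exact zeros. We give no lower bound on the non-zero
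probabilities, and the ordinary classical capacities of our channels are
necessarily positive.

The closest earlier result on channels of this kind is that of Cubitt,
Harrow, Leung, Montanaro and Winter~\cite{CHLMW}: two channels with only
full-rank outputs can have a joint output that is not of full rank. An
extension to the asymptotic setting is reported in Ref.~\cite{CCH}. Those
results rule out one measurement outcome, whereas zero-error communication
needs orthogonal outputs. The difference is best expressed through the
\emph{transitive} matrix spaces studied by Davidson, Marcoux and
Radjavi~\cite{DMR}. Refs.~\cite{CHLMW,CCH,CS} rest on two transitive
spaces with traceless product, and a generic space and its annihilator are
such a pair. We need four transitive spaces with traceless product. The
product of two generic transitive spaces is already the full matrix
algebra, so a different construction is required. We build polynomial
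families in which the trace vanishes identically, and in which different
factors can be seen to be transitive at different parameter values. A
random parameter then works for all factors at once, by the Zariski
argument of Refs.~\cite{CCH,CS}.

Section~\ref{sec:prelim} collects the tools we need.
Section~\ref{sec:sufficient} derives the operational consequences of
opacity, and reduces the problem to three conditions on matrix spaces.
Section~\ref{sec:existence} constructs spaces satisfying them.
Section~\ref{sec:limits} proves two limits on further improvement, and
Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum Mechanics}
All spaces are finite-dimensional, and logarithms are to base~2. We write
$\MM_{b,a}$ for the complex $b\times a$ matrices, $\MM_d=\MM_{d,d}$, and
$\fsl_d$ for the traceless matrices in $\MM_d$. For matrix spaces $L$ and
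$L'$, the spaces $LL'$ and $L\ox L'$ are the spans of the products and
tensor products of their elements. The conjugate $\bar L$, transpose $L^T$
and adjoint $L^\dg$ are taken elementwise, and $\tr L=0$ means that every
element of $L$ is traceless. The vector
$\ket{\omega}=\sum_i\ket{i}\ket{i}$ satisfies
\begin{equation}\label{eq:omega}
  \bra{\omega}X\ox Y\ket{\omega}=\tr[XY^T].
\end{equation}

A channel from $A=\CC^{d_A}$ to $B=\CC^{d_B}$ has the form
$\cE(\rho)=\sum_\alpha A_\alpha\rho A_\alpha^\dg$, with
$\sum_\alpha A_\alpha^\dg A_\alpha=I$. Its \emph{Kraus space} is
$K=\vspan\{A_\alpha\}$, and that of $\cE^{\ox n}$ is $K^{\ox n}$. If $\cI$
is the identity channel on a reference system $R$, the output of
$\cI\ox\cE$ on a pure state $\ket{\psi}$ has support $(I\ox K)\ket{\psi}$.
The completely depolarising channel $\cD(\rho)=(\tr\rho)I/d_B$ has Kraus
space $\MM_{d_B,d_A}$.

The capacity $C_0(\cE)$ is the supremum of $\frac1n\log M$ over all sets
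of $M$ inputs to $\cE^{\ox n}$ with mutually orthogonal outputs. The
capacity $Q_0(\cE)\leq C_0(\cE)$ is defined likewise, using
$M$-dimensional input subspaces on which $\cE^{\ox n}$ can be exactly
reversed.

\begin{definition}
A channel $\cE$ is \emph{$r$-opaque} if, for $R=\CC^r$, every $n\geq1$ and
every state $\rho$ on $R\ox A^{\ox n}$,
\begin{equation}\label{eq:opaque}
  \supp\,(\cI\ox\cE^{\ox n})(\rho)=(\supp\rho_R)\ox B^{\ox n}.
\end{equation}
\end{definition}
The right-hand side is the support that $\cD$ would give. An $r$-opaque
channel is also $1$-opaque, which is the same as opaque.

\subsection{Transitive Spaces}
The \emph{annihilator} of $L\subseteq\MM_{b,a}$ is
\[
  L^\circ=\{Z\in\MM_{a,b}:\tr[ZX]=0\text{ for all }X\in L\}.
\]
\begin{definition}
A space $L$ is \emph{$r$-transitive} if $L^\circ$ contains no non-zero
matrix of rank at most $r$. It is \emph{strongly $r$-transitive} if
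$L^{\ox n}$ is $r$-transitive for every $n\geq1$.
\end{definition}
The first notion is that of Ref.~\cite{DMR}. For $r=1$, the second is the
strong unextendibility of Refs.~\cite{CCH,CS}. The following facts are
standard; part (iv) is contained in Ref.~\cite[Example~3.9]{DMR}.

\begin{lemma}\label{lem:basic}
Let $r\geq1$.
\begin{enumerate}
\item[(i)] Both properties are preserved by enlarging $L$, by complex
conjugation, and by multiplication on either side by an invertible matrix.
In particular, tensor factors may be reordered.
\item[(ii)] If $L\ox L'$ is $r$-transitive, so is $L$.
\item[(iii)] If the spaces $L_{xy}$, $1\leq x,y\leq e$, are all
$r$-transitive, so is $\sum_{x,y}L_{xy}\ox\ket{x}\bra{y}$. Hence if $L$ is
strongly $r$-transitive, so is $L\ox\MM_e$.
\item[(iv)] $\fsl_{r+1}$ is strongly $r$-transitive.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (i) is immediate. For (ii), tensor an element of $L^\circ$ with a
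rank-one matrix. For (iii), a non-zero element of the annihilator has a
non-zero block. This block lies in one of the $L_{xy}^\circ$, so its rank
exceeds $r$.

For (iv), it suffices to show that $\fsl_{r+1}\ox L$ is $r$-transitive
whenever $L$ is, and to induct from $L=\MM_1$. Let $Z$ lie in its
annihilator and have rank at most $r$. For orthogonal $u,v\in\CC^{r+1}$,
the matrix $(\bra{v}\ox I)Z(\ket{u}\ox I)$ lies in $L^\circ$ and has rank
at most $r$, so it vanishes. This forces $Z=I_{r+1}\ox Z'$, and the rank
bound gives $Z'=0$.
\end{IEEEproof}

\subsection{Algebraic Geometry}
A \emph{family} is an assignment
$L(z)=\vspan\{X_1(z),\dots,X_s(z)\}$, $z\in\CC^p$, in which the entries of
the \emph{generators} $X_i(z)$ are polynomials in $z$. The generators may
be linearly dependent. A tensor product of families is a family.

Call a random point $z\in\CC^p$ \emph{generic} if every non-zero
polynomial is almost surely non-zero at $z$. We use two examples.
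\begin{itemize}
\item If $\Lambda_1,\dots,\Lambda_t$ have independent standard complex
Gaussian entries, then
$(\Lambda_1^\dg,\dots,\Lambda_t^\dg,\Lambda_1,\dots,\Lambda_t)$ is
generic. Indeed, a non-zero polynomial in the entries and their conjugates
is a non-zero polynomial in their real and imaginary parts.
\item A tuple of independent Haar-random unitaries is generic. A
polynomial $f$ is real-analytic on a product of unitary groups, which is
connected, so it vanishes there either on a null set or identically. In
the second case the entire function $f(e^{iH_1},\dots,e^{iH_t})$ vanishes
for all Hermitian $H_j$, hence for all $H_j$, and so $f=0$.
\end{itemize}

The next lemma is the Zariski dichotomy of Refs.~\cite{CCH,CS}, stated for
families.

\begin{lemma}\label{lem:dichotomy}
Let $L$ be a family such that $L(z_0)$ is strongly $r$-transitive for some
$z_0\in\CC^p$. If $z$ is generic, then $L(z)$ is almost surely strongly
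$r$-transitive.
\end{lemma}
\begin{IEEEproof}
Fix $n$. The conditions $\rank Z\leq r$ and $Z\in(L(z)^{\ox n})^\circ$ are
polynomial equations in $(z,Z)$, homogeneous in $Z$. They define a
Zariski-closed subset of the product of $\CC^p$ with a projective space.
The projection of such a set to $\CC^p$ is
Zariski-closed~\cite[Lecture~3]{Harris}. This projection misses $z_0$, so
a non-zero polynomial vanishes on it, and it has probability zero. Now
take the union over $n$.
\end{IEEEproof}

The point $z_0$ need not be a value that $z$ can take. Thus, when testing
a family, we may replace a unitary by a singular matrix, or give $\Lambda$
and $\Lambda^\dg$ unrelated values. We will also need to apply
Lemma~\ref{lem:dichotomy} to annihilators.

\begin{lemma}\label{lem:annihilator}
If the generators of a family $L$ are linearly independent at $z_0$, there
is a family $T$ with $T(z)\subseteq L(z)^\circ$ for all $z$, and
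$T(z_0)=L(z_0)^\circ$.
\end{lemma}
\begin{IEEEproof}
In suitably ordered coordinates, $L(z)^\circ$ is the kernel of a
polynomial matrix $\bigl(M(z)\;\;N(z)\bigr)$ with $M(z_0)$ square and
invertible. Take as generators of $T$ the columns of
\[
  \begin{pmatrix}-\operatorname{adj}(M)\,N\\ (\det M)\,I\end{pmatrix}.
\]
They always lie in the kernel, and they span it when $\det M\neq0$.
\end{IEEEproof}

\section{Sufficient Conditions for Superactivation}\label{sec:sufficient}
We begin by translating opacity into a property of the Kraus space. In
Refs.~\cite{CCH,CS} it is $K^\dg K$ that must be strongly transitive. Here
it is $K$ itself.

\begin{lemma}\label{lem:opaque}
A channel is $r$-opaque if and only if its Kraus space $K$ is strongly
$r$-transitive.
\end{lemma}
\begin{IEEEproof}
The support of a mixture is the sum of the supports, so it suffices to
consider pure inputs $\ket{\psi}=\sum_{i=1}^r\ket{i}\ket{\psi_i}$. For
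$\ket{\varphi}=\sum_{i=1}^r\ket{i}\ket{\varphi_i}\in R\ox B^{\ox n}$, put
$Z=\sum_i\ket{\psi_i}\bra{\varphi_i}$. Then
$\bra{\varphi}I\ox X\ket{\psi}=\tr[ZX]$ for all $X$. So $\ket{\varphi}$ is
orthogonal to the left-hand side of (\ref{eq:opaque}) iff
$Z\in(K^{\ox n})^\circ$. Applying this to $\cD$, it is orthogonal to the
right-hand side iff $Z=0$. The matrices $Z$ that occur are exactly those
of rank at most $r$.
\end{IEEEproof}

To see what opacity means for communication, consider the following
protocols. The sender and receiver hold classical inputs, and share a
state whose part $R$ on the receiver's side has dimension at most $r$.
They apply local instruments with finitely many outcomes, keep local
quantum memories, exchange classical messages, and use $\cE$ from sender
to receiver. Whether and when $\cE$ is used is determined by the messages
exchanged so far. A \emph{record} lists all outcomes and messages up to
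some finite stage.

\begin{lemma}\label{lem:protocols}
Let $\cE$ be $r$-opaque. In any such protocol, and for any inputs, the set
of records of positive probability is unchanged when $\cE$ is replaced by
$\cD$. In particular:
\begin{enumerate}
\item[(i)] If classical messages travel only from receiver to sender, then
anything the receiver can observe for one input of the sender, he can
observe for every input.
\item[(ii)] If there is no initial entanglement, then no protocol heralds
an exact maximally entangled pair of qubits with positive probability.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Fix the inputs and a record involving $n$ uses of the channel. Every local
operation is then a fixed completely positive map. The sender never
receives a quantum system, so her operations can all be performed first.
They produce a positive semidefinite operator $\rho$ on $R\ox A^{\ox n}$.
The receiver's operations combine into a positive semidefinite operator
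$M$ on $R\ox B^{\ox n}$. Neither depends on the channel, and the record
has probability $\tr[M\,(\cI\ox\cE^{\ox n})(\rho)]$. By (\ref{eq:opaque}),
this vanishes iff it vanishes for $\cD$.

Part (i) follows because, with $\cD$ in place of $\cE$, the receiver's
observations are independent of the sender's input. For (ii), suppose a
protocol heralds $(\ket{00}+\ket{11})/\sqrt2$. Append a test in which,
according to a public coin, both parties measure the Pauli $X$ or both
measure the Pauli $Z$. Heralding is possible, and heralding followed by
disagreement is impossible. The same then holds for $\cD$. So the protocol
heralds the same entangled state using $\cD$, which is absurd because all
its states are then separable.
\end{IEEEproof}

By part (i), the receiver can never rule out a message. This excludes
zero-error list decoding and unambiguous decoding, with or without
classical feedback, at fixed or variable length.

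We now give conditions under which two opaque channels transmit a qubit.
The first channel applies a random unitary to the qubit, and the choice of
unitary can be read from the two outputs together. This use of a control
register follows the retrocorrectable channels of Ref.~\cite{BDSS} and
their zero-error versions in Ref.~\cite{Duan}.

\begin{theorem}\label{thm:sufficient}
Suppose that $K,P_0,P_1\subseteq\MM_N$ satisfy
\begin{subequations}\label{eq:conditions}
\begin{gather}
  K\text{ is strongly $r$-transitive},\label{eq:condK}\\
  P_0\ox P_1\text{ is strongly $r$-transitive},\label{eq:condP}\\
  \tr\bigl[K^\dg K\,P_0^\dg P_1\bigr]=0.\label{eq:condtr}
\end{gather}
\end{subequations}
Then there are $r$-opaque channels $\cE_1$ on $\CC^{2N^2}$ and $\cE_2$ on
$\CC^{N^2}$ such that one use of $\cE_1\ox\cE_2$ transmits a qubit
exactly.
\end{theorem}
\begin{IEEEproof}
Consider the family
\[
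  L(U)=\sum_{x,y\in\{0,1\}}P_x\ox P_y\ox U_{xy},
\]
parametrised by four matrices $U_{xy}\in\MM_2$. At
$U_{xy}=\ket{x}\bra{y}$, the space $L(U)^{\ox n}$ has the block form of
Lemma~\ref{lem:basic}(iii). Each block is, up to reordering, a tensor
factor of $(P_0\ox P_1)^{\ox 2n}$. It is therefore $r$-transitive, by
(\ref{eq:condP}) and Lemma~\ref{lem:basic}(ii). So $L(U)$ is strongly
$r$-transitive at this point. By Lemma~\ref{lem:dichotomy}, we can fix
\emph{unitary} $U_{xy}$ for which $L(U)$ is strongly $r$-transitive.

Choose bases $\{A_{x\alpha}\}_\alpha$ of $P_x$ and $\{B_\beta\}_\beta$ of
$\bar K$, and put
\[
  G_1=\sum_{x,\alpha}A_{x\alpha}^\dg A_{x\alpha},\qquad
  G_2=\sum_\beta B_\beta^\dg B_\beta.
\]
Both are invertible, since a common null vector $v$ of a matrix space
gives the rank-one element $\ket{v}\bra{v}$ of its annihilator. Write
$\tilde A_{x\alpha}=A_{x\alpha}G_1^{-1/2}$ and
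$\tilde B_\beta=B_\beta G_2^{-1/2}$. Define $\cE_1$ and $\cE_2$ by the
Kraus operators
\[
  \tilde A_{x\alpha}\ox\tilde A_{y\alpha'}\ox U_{xy}
  \quad\text{and}\quad
  \tilde B_\beta\ox\tilde B_{\beta'},
\]
respectively. Both maps preserve the trace. Up to invertible factors on
the right, their Kraus spaces are $L(U)$ and $\bar K\ox\bar K$. So both
channels are $r$-opaque, by Lemma~\ref{lem:opaque}.

The subspaces $\Omega_x=(P_x\ox\bar K)\ket{\omega}$, $x=0,1$, are
orthogonal. Indeed, for $A\in P_0$, $A'\in P_1$ and $C,C'\in K$,
Eqs.~(\ref{eq:omega}) and (\ref{eq:condtr}) give
\[
  \bra{\omega}(A\ox\bar C)^\dg(A'\ox\bar C')\ket{\omega}
  =\tr[A^\dg A'\,C'^\dg C]=0.
\]
The sender prepares two copies of the state proportional to
$(G_1^{1/2}\ox G_2^{1/2})\ket{\omega}$. She sends the first half of each
through $\cE_1$ and the second half through $\cE_2$, and puts her qubit
$\ket{\psi}$ in the last input register of $\cE_1$. A joint Kraus operator
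with labels $x,y$ maps this input to $\ket{\xi}\ox U_{xy}\ket{\psi}$,
where $\ket{\xi}\in\Omega_x\ox\Omega_y$ does not depend on $\psi$. The
four spaces $\Omega_x\ox\Omega_y$ are mutually orthogonal. The receiver
can therefore measure $(x,y)$ and apply $U_{xy}^\dg$.
\end{IEEEproof}

\section{Existence of Superactivation}\label{sec:existence}
Fix $r\geq1$. The obstacle to satisfying (\ref{eq:conditions}) is that
products of transitive spaces tend to be everything. For instance,
$LL'=\MM_N$ whenever $L$ and $L'$ are $1$-transitive and $L$ is spanned by
rank-one matrices~\cite[Cor.~4.11]{DMR}.

Our families will be sums of translates, of the form
$\sum_j(L\ox I)\Lambda_j$. When the $\Lambda_j$ act on the second tensor
factor, this sum can be $L\ox\MM_e$, which is transitive if $L$ is. When
they act on the first, the second factor is left untouched, and we can use
it to find a transitive annihilator. To apply Lemma~\ref{lem:annihilator}
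at the latter point, we need linearly independent translates. The next
lemma provides them.

\begin{lemma}\label{lem:translates}
For all $d\geq2$ and $t\geq1$, there are $k\geq1$ and matrices
$a_1,\dots,a_t,b_1,\dots,b_t\in\MM_{d^k}$ with the following property. If
$\{w_\mu\}$ is a basis of $\fsl_d^{\ox k}$, then the matrices
$b_iw_\mu a_j$, over all $i,\mu,j$, are linearly independent. In
particular, so are the matrices $w_\mu a_j$.
\end{lemma}
\begin{IEEEproof}
We prove the one-sided statement first. Choose $k$ with
$(t+1)(1-d^{-2})^k<1$, and put $m=d^k$ and $W=\fsl_d^{\ox k}$. Then
\begin{equation}\label{eq:sparse}
  (t+1)\dim W<m^2.
\end{equation}
Let $V\subseteq\MM_{m,tm}$ consist of the block rows
$Z=(Z_1\;\cdots\;Z_t)$ with all $Z_j\in W$. We seek $a\in\MM_{tm,m}$ such
that $Za\neq0$ for every non-zero $Z\in V$. Its blocks will be the $a_j$.

For $1\leq s\leq m$, let $V_s$ be the set of elements of $V$ of rank
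exactly $s$. Suppose it is non-empty, and take a smooth point $Z$ on a
component of largest dimension. Let $P$ and $Q$ be the orthogonal
projectors onto the ranges of $Z$ and $Z^\dg$. The tangent space at $Z$ to
the manifold of rank-$s$ matrices is
\[
  \mathcal T=\{Y:(I-P)Y(I-Q)=0\}
\]
(see Ref.~\cite[Lecture~14]{Harris}), so
$\dim V_s\leq\dim(V\cap\mathcal T)$. Every $Y\in\mathcal T$ equals
$PY+(I-P)YQ$, and hence satisfies $\|Y\|^2\leq\|PY\|^2+\|YQ\|^2$ in the
Hilbert--Schmidt norm. Extending an orthonormal basis of
$V\cap\mathcal T$ to an orthonormal basis $\{Y_\nu\}$ of $V$, we get
\begin{equation}\label{eq:tangent}
  \dim V_s\leq\sum_\nu\bigl(\|PY_\nu\|^2+\|Y_\nu Q\|^2\bigr).
\end{equation}

The right-hand side is the same for every orthonormal basis of $V$. Now
$W$ has an orthogonal basis of unitaries, namely the tensor products of
non-identity generalised Pauli matrices. Take the basis of $V$ obtained by
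placing one such unitary, divided by $\sqrt m$, in one of the $t$ blocks.
Each of these $t\dim W$ elements has $\|PY\|^2=s/m$. For a fixed unitary,
the $t$ values of $\|YQ\|^2$ sum to $(\tr Q)/m=s/m$. So
(\ref{eq:sparse}) and (\ref{eq:tangent}) give
\[
  \dim V_s\leq(t+1)\,\frac{s}{m}\,\dim W<sm.
\]
For each $Z\in V_s$, the solutions $a$ of $Za=0$ form a space of dimension
$tm^2-sm$. The set of pairs $(Z,a)$ with $Z\in V_s$ and $Za=0$ therefore
has dimension less than $tm^2$. The projections of these finitely many
sets cannot cover $\MM_{tm,m}$, so the required $a$ exists.

Since $W^T=W$, the matrices $a_i^Tw_\mu$ are also linearly independent.
Hence so are the matrices
\[
  (a_i^T\ox I)(w_\mu\ox w_{\mu'})(I\ox a_j)=a_i^Tw_\mu\ox w_{\mu'}a_j.
\]
This is the two-sided statement, with $2k$ in place of $k$.
\end{IEEEproof}

We now construct $K$. The first step is to make $K^\dg K$ satisfy a single
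linear equation.

\begin{lemma}\label{lem:seed}
There are $d\geq2$, a strongly $r$-transitive space $K_0\subseteq\MM_d$,
and $J\in\MM_d$ with $J^2=I$, such that $K_0^\dg K_0\subseteq J\,\fsl_d$.
\end{lemma}
\begin{IEEEproof}
Choose $q$ with $(1-(r+1)^{-2})^q\leq1/2$, and put $d=2(r+1)^q$. The space
$\fsl_{r+1}^{\ox q}\ox\MM_2\subseteq\MM_d$ is strongly $r$-transitive by
Lemma~\ref{lem:basic}, and has dimension at most $d^2/2$. By
Lemma~\ref{lem:dichotomy}, the span of $d^2/2$ independent Gaussian
matrices in $\MM_d$ is almost surely strongly $r$-transitive. Their left
halves almost surely form a basis of $\MM_{d,d/2}$, and the span is then
the graph
\[
  K_0(U)=\bigl\{\bigl(X\;\;U(X)\bigr):X\in\MM_{d,d/2}\bigr\}
\]
of a linear map $U$ on $\MM_{d,d/2}$.

These graphs form a family parametrised by $U$. By
Lemma~\ref{lem:dichotomy} again, $K_0=K_0(U)$ is strongly $r$-transitive
for some $U$ that is unitary for the Hilbert--Schmidt inner product. Put
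$J=I_{d/2}\oplus(-I_{d/2})$. For $C=(X\;\;U(X))$ and $C'=(X'\;\;U(X'))$,
\[
  \tr[JC^\dg C']=\tr[X^\dg X']-\tr[U(X)^\dg U(X')]=0,
\]
as required.
\end{IEEEproof}

Next we pass from one equation to a strongly transitive space of
equations.

\begin{theorem}\label{thm:K}
There is a space $K$ of square matrices, of size at least two, such that
both $K$ and $(K^\dg K)^\circ$ are strongly $r$-transitive.
\end{theorem}
\begin{IEEEproof}
Take $d,K_0,J$ from Lemma~\ref{lem:seed}. Put $e=r+1$ and $t=e^2$, and let
$g_1,\dots,g_t$ be a basis of $\MM_e$. Take $k,a_j,b_i,w_\mu$ from
Lemma~\ref{lem:translates}, and put $m=d^k$. For parameters
$\Gamma_1,\dots,\Gamma_t,\Lambda_1,\dots,\Lambda_t\in\MM_m\ox\MM_e$,
define the families
\begin{align*}
  K(\Lambda)&=\sum_j(K_0^{\ox k}\ox I_e)\Lambda_j,\\
  H(\Gamma,\Lambda)&=\vspan_{i,\mu,j}
     \bigl\{\Gamma_i(J^{\ox k}w_\mu\ox I_e)\Lambda_j\bigr\}.
\end{align*}
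By Lemma~\ref{lem:seed},
\begin{equation}\label{eq:KinH}
  K(\Lambda)^\dg K(\Lambda)\subseteq H(\Gamma,\Lambda)
  \quad\text{if }\Gamma_i=\Lambda_i^\dg\text{ for all }i.
\end{equation}

At $\Lambda_j=I_m\ox g_j$ we have $K(\Lambda)=K_0^{\ox k}\ox\MM_e$, which
is strongly $r$-transitive.

At $\Gamma_i=b_iJ^{\ox k}\ox I_e$ and $\Lambda_j=a_j\ox I_e$, the
generators of $H$ are the linearly independent matrices
$b_iw_\mu a_j\ox I_e$. Their annihilator contains $\MM_m\ox\fsl_e$, so it
is strongly $r$-transitive. Lemma~\ref{lem:annihilator} gives a family
$T(\Gamma,\Lambda)\subseteq H(\Gamma,\Lambda)^\circ$ that is strongly
$r$-transitive at this point.

Now let the $\Lambda_j$ be independent Gaussian matrices, and put
$\Gamma_j=\Lambda_j^\dg$. This is a generic point, so by
Lemma~\ref{lem:dichotomy} both $K=K(\Lambda)$ and $T(\Gamma,\Lambda)$ are
almost surely strongly $r$-transitive. By (\ref{eq:KinH}), the second
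space is contained in $(K^\dg K)^\circ$.
\end{IEEEproof}

We now have three transitive spaces with traceless product: $K^\dg$, $K$
and $(K^\dg K)^\circ$. To reach four, we split the last one in two, at the
price of taking a tensor power of the others.

\begin{theorem}\label{thm:split}
Let $e\geq2$, and let $H,T\subseteq\MM_e$ satisfy $\tr[HT]=0$, with $T$
strongly $r$-transitive. Then there are $k\geq1$ and strongly
$r$-transitive spaces $X,Y\subseteq\MM_{e^{k+1}}$ such that
\begin{equation}\label{eq:split}
  \tr\bigl[H^{\ox(k+1)}XY\bigr]=0.
\end{equation}
If $T^\dg=T$, they can be chosen so that $X^\dg\ox Y$ is also strongly
$r$-transitive.
\end{theorem}
\begin{IEEEproof}
Put $t=e^2$, let $g_1,\dots,g_t$ be a basis of $\MM_e$, and let
$\{h_\nu\}$ be a basis of $H$. Take $k,a_j,w_\mu$ from
Lemma~\ref{lem:translates} with $d=e$, and put $m=e^k$. For
$\Lambda_1,\dots,\Lambda_t\in\MM_m\ox\MM_e$, define
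\begin{align*}
  X(\Lambda)&=\sum_j(T^{\ox k}\ox I_e)\Lambda_j,\\
  F(\Lambda)&=\vspan_{\mu,\nu,j}\bigl\{(w_\mu\ox h_\nu)\Lambda_j\bigr\}.
\end{align*}
Since $HT\subseteq\fsl_e$, for every $\Lambda$ we have
\begin{equation}\label{eq:inF}
  H^{\ox(k+1)}X(\Lambda)=\sum_j\bigl((HT)^{\ox k}\ox H\bigr)\Lambda_j
  \subseteq F(\Lambda).
\end{equation}

At $\Lambda_j=I_m\ox g_j$ we have $X(\Lambda)=T^{\ox k}\ox\MM_e$, which is
strongly $r$-transitive.

At $\Lambda_j=a_j\ox I_e$, the generators of $F$ are the linearly
independent matrices $w_\mu a_j\ox h_\nu$. Their annihilator contains
$\MM_m\ox T$. Lemma~\ref{lem:annihilator} gives a family
$Y(\Lambda)\subseteq F(\Lambda)^\circ$ that contains $\MM_m\ox T$ at this
point, and so is strongly $r$-transitive there.

For independent Gaussian $\Lambda_j$, Lemma~\ref{lem:dichotomy} shows that
$X=X(\Lambda)$ and $Y=Y(\Lambda)$ are almost surely both strongly
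$r$-transitive. Eq.~(\ref{eq:split}) follows from (\ref{eq:inF}).

Finally, suppose $T^\dg=T$, and define
\[
  X'(\Gamma)=\sum_j\Gamma_j(T^{\ox k}\ox I_e).
\]
At the point $\Gamma_j=I_m\ox g_j$, $\Lambda_j=a_j\ox I_e$, the family
$X'(\Gamma)\ox Y(\Lambda)$ contains $T^{\ox k}\ox\MM_e\ox\MM_m\ox T$,
which is strongly $r$-transitive. It is therefore almost surely strongly
$r$-transitive at the generic point given by our Gaussian $\Lambda_j$ and
$\Gamma_j=\Lambda_j^\dg$. There it equals $X^\dg\ox Y$.
\end{IEEEproof}

The splitting can be repeated. Ref.~\cite[Example~4.2]{DMR} exhibits a
product of two transitive spaces that is not the full matrix algebra. In
fact no fixed number of factors suffices to fill it.

\begin{corollary}\label{cor:long}
For all $r,\ell\geq1$, there are $N$ and strongly $r$-transitive spaces
$L_1,\dots,L_\ell\subseteq\MM_N$ with $\tr[L_1\cdots L_\ell]=0$.
\end{corollary}
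\begin{IEEEproof}
For $\ell=1$, take $\fsl_{r+1}$. Given $\ell$ such spaces, apply
Theorem~\ref{thm:split} to $T=L_\ell$ and $H=L_1\cdots L_{\ell-1}$, where
the empty product is $\CC I$. The spaces $L_i^{\ox(k+1)}$ for $i<\ell$,
followed by $X$ and $Y$, give $\ell+1$ such spaces.
\end{IEEEproof}

It remains to put the pieces together, which gives our main result.

\begin{theorem}\label{thm:main}
For every $r\geq1$, there are an integer $D$ and channels $\cE_1,\cE_2$
with the following properties.
\begin{itemize}
\item $\cE_1$ has input and output $\CC^{2D}$, and $\cE_2$ has input and
output $\CC^{D}$.
\item Each channel is $r$-opaque. In particular, every output of every
tensor power of either channel has full rank, and both channels obey
Lemma~\ref{lem:protocols}.
\item One use of $\cE_1\ox\cE_2$ transmits a qubit exactly, without
assistance, so $Q_0(\cE_1\ox\cE_2)\geq1$.
\end{itemize}
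\end{theorem}
\begin{IEEEproof}
Take $K$ from Theorem~\ref{thm:K}, and put $H=K^\dg K$ and $T=H^\circ$.
Since $H^\dg=H$, we have $T^\dg=T$. Take $k,X,Y$ from
Theorem~\ref{thm:split}. Then $K^{\ox(k+1)}$, $P_0=X^\dg$ and $P_1=Y$
satisfy (\ref{eq:conditions}), and Theorem~\ref{thm:sufficient} applies.
\end{IEEEproof}

Tensor powers of an $r$-opaque channel are $r$-opaque, so the qubit can be
replaced by any finite number of qubits.

\section{Limits of Superactivation}\label{sec:limits}
Two simple bounds restrict any improvement of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:limits}
Let $\cE$ have input and output dimensions $d_A,d_B$, and let $\cF$ be any
channel, with dimensions $d_A',d_B'$.
\begin{enumerate}
\item[(i)] If $\cE$ is $r$-opaque for some $r\geq\min(d_A,d_B)$, then
$C_0(\cE\ox\cF)=C_0(\cF)$.
\item[(ii)] If $\cE$ is opaque, then
$C_0(\cE\ox\cF)\leq\log\min(d_A',d_B')$.
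\end{enumerate}
\end{theorem}
\begin{IEEEproof}
In case (i), Lemma~\ref{lem:opaque} shows that the Kraus space of $\cE$
has trivial annihilator, so it equals that of $\cD$. Output supports
depend on a channel only through its Kraus space. Hence
$C_0(\cE\ox\cF)=C_0(\cD\ox\cF)=C_0(\cF)$.

For (ii), let $e=\min(d_A',d_B')$. By absorbing $\cF^{\ox n}$ into the
encoder or the decoder, we turn a zero-error code for
$(\cE\ox\cF)^{\ox n}$ into one of the same size for $\cE^{\ox n}\ox\cI$,
where $\cI$ acts on $\CC^{e^n}$. For any input $\rho$, choose
$v\in\CC^{e^n}$ with $\rho_v=(I\ox\bra{v})\rho(I\ox\ket{v})\neq0$. The
same compression of the output is $\cE^{\ox n}(\rho_v)$, which has rank
$d_B^n$. So every output has rank at least $d_B^n$ in a space of dimension
$d_B^ne^n$, and at most $e^n$ outputs can be mutually orthogonal.
\end{IEEEproof}

By part (i), the order of quantifiers in Theorem~\ref{thm:main} cannot be
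reversed: no pair works for every $r$. By part (ii), two opaque channels
with input dimensions $d_1,d_2$ satisfy
\[
  Q_0(\cE_1\ox\cE_2)\leq C_0(\cE_1\ox\cE_2)\leq\tfrac12\log(d_1d_2),
\]
which is half the noiseless rate. Part (ii) also shows that an opaque
channel adds nothing to the zero-error capacities of a noiseless channel,
however large. This distinguishes our channels from those of
Ref.~\cite{Duan} that are activated by a noiseless qubit.

\section{Conclusions}\label{sec:conclusions}
Extreme superactivation does not require either channel to provide any
certain knowledge when used alone. An experimenter with any number of
copies of one of our channels, who records only which events can occur,
cannot tell it from the completely depolarising channel. Classical
interaction does not help, and neither does entanglement up to the
dimension chosen in the construction. Yet one copy of each channel gives a
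perfect qubit. For unassisted use, the hypothesis on output supports
cannot be strengthened, since every support is already the whole space.

The remaining questions are quantitative. Our dimensions are finite but
very large, because Lemma~\ref{lem:translates} is applied twice in
succession. We do not know the smallest dimensions in which two opaque
channels can transmit a qubit. Tensor powers of our pair transmit at a
fixed but tiny fraction of the noiseless rate, and we do not know whether
the bound of one half can be approached. Finally, it would be interesting
to know whether the channels can be chosen so that the least output
eigenvalue of each $\cE_i^{\ox n}$ decays only exponentially in $n$.

\end{document}
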